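# The Choice of Noise in Data Augmentation for Imbalanced Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The DA-WR algorithm corrects imbalanced covariates by adding noise to the data (DA) and then resampling with weights towards a known target distribution (WR). We ask whether the shape of the noise matters, and find that noise laws fall into exactly three classes. If the noise has scale $h$ and the sampling density is $s$-Hölder, the worst-case smoothing bias of a target mean has order $h^{\min(2,1+2s)}$ for asymmetric noise, $h^{\min(2,1+3s)}$ for symmetric non-Gaussian noise, and $h^2$ for Gaussian noise. Thus only Gaussian noise is insensitive to the roughness of the selection bias, and another symmetric noise matches it if and only if $s\ge 1/3$. We also show that Gaussian DA-WR is semiparametrically efficient in dimensions one and two for every sampling density with square-integrable importance weights, and in dimension three under one more integrability condition.

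## 1 INTRODUCTION

A regression model is often trained on a sample that does not represent the population of interest. The covariate density $f_0$ of the population may be known, for instance from a census. The density $f$ of the sample results from an unknown selection mechanism, and there is little reason for it to be smooth.

For this situation, Stocksieker et al. (2023a) proposed the DA-WR algorithm. Their convergence result concerns only the covariate distribution and gives no rate. They compare data generators numerically, and further kernels are compared in the same way in Stocksieker et al. (2023b). Perturbing a covariate also detaches it from its response, so it is natural to ask which perturbation does the least damage to the regression.

With additive noise, DA-WR is a form of kernel matching (Cheng, 1994; Heckman et al., 1998). The classical theory gives every centred kernel a bias of order $h^2$, with a constant involving $\nabla f/f$ (Fan, 1992). Lin and Han (2022) treat kernel matching with a regression adjustment and a density bounded below. Weights of WR type are studied for smooth $f$ by Delyon and Portier (2016). For nearest-neighbour matching (Abadie and Imbens, 2006), Viel et al. (2025) obtain a second-order bias, and efficiency up to dimension three, when $f$ is Lipschitz and bounded below.

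Holzmann and Meister (2024) reach the parametric rate without smoothness of $f$. They use local polynomial fits, whose signed weights cannot be used for resampling. Viel (2026) extends such rates to unbounded density ratios, under regularity conditions on the masses of balls. Efficiency can also be reached by optimizing the weights (Hirshberg et al., 2019). To our knowledge, the exact order of the error of kernel matching has not been determined for rough $f$, and it has not been observed that this order separates the Gaussian from other symmetric kernels.

Our contributions are:

i) matching upper and lower bounds on the error of DA-WR, which sort the noise laws into three classes;

ii) a resulting characterization of Gaussian noise;

iii) the efficiency of Gaussian DA-WR without bias correction, smoothness of $f$ or bounded weights.

Section 2 states the results and proves the first two. Section 3 gives two explicit illustrations, Section 4 treats least-squares learning, and Section 5 discusses the scope of the results. The efficiency proof is in the Supplement.

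## 2 DA-WR WITH ADDITIVE NOISE

### 2.1 Notation

Let $(X_i,Y_i)_{i\le n}$ be iid, where $X_i\in\mathcal X=[0,1]^p$ has law $F$ and density $f$. Write $m(x)=\mathbb E(Y\mid X=x)$, $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ and $\varepsilon_i=Y_i-m(X_i)$. The target law $F_0$ has density $f_0$ on $\mathcal X$. For a fixed Lipschitz function $\ell$, the quantity of interest is
$$\theta=\int \ell\, m\,dF_0 .$$
We always assume the following.

**(A)**: $|m|$, $|\nabla m|$, $\sigma^2$ and the Lipschitz constant of $\nabla m$ are at most 1. The density $f_0$, extended by zero, is bounded and of bounded variation, that is, its distributional gradient is a finite measure.

The constants $c,C>0$ may change from line to line and do not depend on $n$, $h$, $f$ or $m$. Put $u=\ell f_0\nabla m$ and let $\nu$ be the finite measure $F_0+|\nabla f_0|$. The product rule gives $|\nabla u|\le C\nu$. Hence, for $y\in\mathbb R^p$ and locally Lipschitz $\Psi$,
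$$\|u(\cdot+y)-u\|_1\le C|y|,\qquad \Big|\int u_j\,\partial_l\Psi\Big|\le C\int|\Psi|\,d\nu. \tag{1}$$

### 2.2 DA-WR algorithm

The DA step draws an index $I$ uniformly and returns $(X_I+hZ,Y_I)$, where $Z$ has density $K$. The synthetic covariate has density
$$\hat f(x)=\frac1{nh^p}\sum_i K\Big(\frac{x-X_i}h\Big).$$
Given that this covariate equals $x$, the index is $i$ with probability
$$W_i(x)=\frac{K((x-X_i)/h)}{\sum_jK((x-X_j)/h)} .$$
We set $W_i(x)=1/n$ if the denominator vanishes.

The WR step resamples $N$ synthetic points with weights $f_0/\hat f$. As $N\to\infty$, it turns the joint density $\hat f(x)W_i(x)$ into $f_0(x)W_i(x)$, provided $\hat f>0$ on the support of $f_0$. We study the law $f_0(x)W_i(x)$, which can be sampled exactly.

> **Algorithm 1** (DA-WR with $N=\infty$)
>
> **Input:** the data, $f_0$, $K$, $h$ and an output size $n^*$.
>
> Repeat $n^*$ times: draw $X^*\sim f_0$, draw $I=i$ with probability $W_i(X^*)$, and set $Y^*=Y_I$.
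>
> **Output:** the pairs $(X^*,Y^*)$.

Given the data, the mean of $\ell(X^*)Y^*$ is
$$\hat\theta=\sum_i\omega_iY_i,\qquad \omega_i=\int \ell\, W_i\,dF_0 .$$
The output average differs from $\hat\theta$ by a Monte Carlo error of order $1/\sqrt{n^*}$. Adding independent centred noise to the response, as the Gaussian Noise and ROSE generators do, leaves $\hat\theta$ unchanged.

Put $M_1(x)=\sum_iW_i(x)(X_i-x)$ and $M_2(x)=\sum_iW_i(x)|X_i-x|^2$. With $B=\sum_i\omega_im(X_i)-\theta$, Taylor's formula gives
$$\hat\theta-\theta=\sum_i\omega_i\varepsilon_i+B,\qquad \Big|B-\int u\cdot M_1\,dx\Big|\le C\int M_2\,dF_0. \tag{2}$$

### 2.3 Three classes of noise

For $s\in[0,1]$, let $\mathcal P_s$ be the set of laws satisfying (A) such that, on $\mathcal X$,
$$\tfrac12\le f\le 2,\qquad |f(x)-f(x')|\le 2|x-x'|^s. \tag{3}$$
For $s=0$, no continuity is required. Define $R_n(s)=\sup_{\mathcal P_s}\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}$. We introduce the following assumption.

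**(C)**: $K$ is a centred density with $K(z)\le Ce^{-c|z|}$. The support of $f_0$ lies in $(0,1)^p$. The bandwidth satisfies $h\to0$ and $nh^p/\log n\to\infty$.

We call $K$ symmetric if $K(-z)=K(z)$ almost everywhere.

**Proposition 1.** *Assume (C) and set*
$$\gamma=\begin{cases}2&\text{if $K$ is Gaussian},\\ \min(2,1+3s)&\text{if $K$ is symmetric and not Gaussian},\\ \min(2,1+2s)&\text{if $K$ is not symmetric}.\end{cases}$$
*Then, for $\ell=1$ and $n$ large,*
$$c\,(n^{-1/2}+h^\gamma)\le R_n(s)\le C\,(n^{-1/2}+h^\gamma+r_n),$$
*where $r_n=0$ if $K$ is symmetric and $r_n=h/(nh^p)$ otherwise. The upper bound holds for every Lipschitz $\ell$.*

For $p\le2$ we have $r_n\le n^{-1/2}$, so the bounds match for every noise. For symmetric noise they match in every dimension, and a bandwidth satisfying (C) with $R_n(s)=O(n^{-1/2})$ exists if and only if $\gamma>p/2$. This gives the following values of $s$ for which the parametric rate is attainable.

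| Noise | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|
| Gaussian | all $s$ | all $s$ | all $s$ |
| Symmetric, not Gaussian (uniform, Epanechnikov, Laplace, etc.) | all $s$ | $s>0$ | $s>1/6$ |

In dimensions two and three, the Gaussian laws are therefore the only noises, symmetric or not, that attain the parametric rate over $\mathcal P_0$ under (C).

The proof borrows three ideas. For Gaussian noise, $M_1$ is a gradient: this is Tweedie's formula (Efron, 2011), also familiar from mean shift (Cheng, 1995). The functional equation in Lemma 2 is the one behind the theorem of Kagan et al. (1965). A cubic term with threshold $1/3$, detected by triples of frequencies, also appears in the work on Onsager's conjecture (Constantin et al., 1994; Eyink, 1994).

**Proof.** We begin with two lemmas. Write $(a\star f)(x)=\int a(z)f(x-hz)\,dz$.

**Lemma 1.** *Let $f$ satisfy (3) on $\mathbb R^p$, and let $h\le1$. Let $a:\mathbb R^p\to\mathbb R^p$ and $b\ge0$ satisfy $|a(z)|+b(z)\le Ce^{-c|z|}$, and put $\alpha=\int a$, $\beta=\int b$. Suppose that $|G|,|G'|,|G''|\le1$ on $[\beta/2,2\beta]$. Then*
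$$L:=\int u\cdot(a\star f)\,G(b\star f)\,dx=O(|\alpha|+h+h^{2s}).$$
*If $a$ is odd and $b$ is even, then $L=O(h+h^{3s})$.*

*Proof.* Put $\eta=h^s$ and $\delta_z(x)=f(x-hz)-f(x)$, so that $|\delta_z|\le2\eta(1+|z|)$. We have
$$a\star f=\alpha f+\int a(z)\delta_z\,dz,\qquad G(b\star f)=G(\beta f)+G'(\beta f)\int b(z')\delta_{z'}\,dz'+O(\eta^2).$$
With $\Gamma(y)=\int_1^yG(\beta t)\,dt$, Taylor's formula gives
$$G(\beta f)\,\delta_z=\big\{\Gamma(f(x-hz))-\Gamma(f(x))\big\}-\tfrac\beta2G'(\beta f)\,\delta_z^2+O(|\delta_z|^3).$$
Moving the translation onto $u$ and using (1), we see that the term in braces has integral $O(h|z|)$ against $u$.

Put $U=u\,G'(\beta f)$. Since $2\delta_z\delta_{z'}-\delta_z^2=\delta_{z'}^2-(\delta_z-\delta_{z'})^2$, we obtain
$$L=\frac12\iint b(z')\,a(z)\cdot\Big\{\int U\delta_{z'}^2\,dx-Q(z,z')\Big\}dz\,dz'+O(|\alpha|+h+\eta^3),$$
where $Q(z,z')=\int U(x)\{f(x-hz)-f(x-hz')\}^2dx$. The double integral is $O(\eta^2)$, which proves the first claim.

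Now let $a$ be odd and $b$ even. Then $\alpha=0$, so the term in $\delta_{z'}^2$ vanishes. The change of variable $x\mapsto x+h(z+z')$ gives
$$Q(z,z')-Q(-z,-z')=\int\{U(x+h(z+z'))-U(x)\}\{f(x+hz)-f(x+hz')\}^2dx .$$
By (1) and (3), $\|U(\cdot+y)-U\|_1\le C(|y|+|y|^s)$. This difference is therefore $O(\eta^3(1+|z|+|z'|)^3)$. The factor $b(z')a(z)$ changes sign under $(z,z')\mapsto(-z,-z')$, so only this difference contributes to the integral of $Q$. ∎

A trigonometric polynomial is a finite linear combination of the functions $e^{i\xi\cdot y}$, $\xi\in\mathbb R^p$. We write $\langle\cdot\rangle$ for its constant coefficient. For such a polynomial $P$, define
$$T_k(P)=\big\langle\,((zK)*P)\,(K*P)^{k-1}\big\rangle .$$

**Lemma 2.** *Let $K$ be as in (C) and not Gaussian. Put $k=3$ if $K$ is symmetric and $k=2$ otherwise. There is a real trigonometric polynomial $P$ with $\langle P\rangle=0$ and $T_k(P)\neq0$.*

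*Proof.* The function $\varphi(\xi)=\int e^{-i\xi\cdot z}K(z)\,dz$ is real analytic on $\mathbb R^p$. Let $\psi=\nabla\log\varphi$ near 0. Convolution with $K$ multiplies $e^{i\xi\cdot y}$ by $\varphi(\xi)$, and convolution with $zK$ multiplies it by $i\nabla\varphi(\xi)$.

For $P=2\cos(\xi\cdot y)$ with small $\xi\ne0$,
$$T_2(P)=i|\varphi(\xi)|^2\{\psi(\xi)+\psi(-\xi)\}.$$
If this always vanishes, then $\varphi$ is even near 0. By analyticity it is even everywhere, so $K$ is symmetric.

Let $K$ be symmetric, and take $P=2\sum_{j=1}^3\sin(\xi_j\cdot y)$ with small frequencies satisfying $\xi_1+\xi_2+\xi_3=0$. For a dense set of pairs $(\xi_1,\xi_2)$, the only triples from $\{\pm\xi_j\}$ with sum zero are the permutations of $\pm(\xi_1,\xi_2,\xi_3)$. For these pairs, using $\langle\cos(\xi_1\cdot y)\sin(\xi_2\cdot y)\sin(\xi_3\cdot y)\rangle=-1/4$, we get
$$T_3(P)=-4\,\varphi(\xi_1)\varphi(\xi_2)\varphi(\xi_3)\,\{\psi(\xi_1)+\psi(\xi_2)+\psi(\xi_3)\}. \tag{4}$$
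If this always vanishes, then by continuity and oddness $\psi(\xi_1+\xi_2)=\psi(\xi_1)+\psi(\xi_2)$ near 0. Differentiating at $\xi_2=0$ shows that $\psi$ is linear there. Thus $\log\varphi$ is quadratic near 0, and $K$ is Gaussian by analyticity. ∎

We return to Proposition 1. Put $\lambda=nh^p$, and let $x$ range over the support of $f_0$. Under (C), $e^{-c\lambda}$ is eventually smaller than any fixed power of $1/n$, and hence of $h$.

*Step 1: variance.* For $n$ large, $\mathbb E\hat f(x)\ge1/4$. Chernoff's inequality then gives $\mathbb P(\hat f(x)<1/8)\le e^{-c\lambda}$. Outside this event, $W_i(x)\le 8K((x-X_i)/h)/\lambda$. With $q_i=\int W_i\,dF_0$, it follows that
$$\mathbb E M_2(x)\le Ch^2,\qquad \mathbb E\sum_iq_i^2\le \frac Cn+2\,\mathbb E F_0(\hat f<1/8)\le\frac Cn. \tag{5}$$
Hence $\mathbb E(\sum_i\omega_i\varepsilon_i)^2\le C/n$.

Deleting observation $i$ changes $\sum_jW_j(x)m(X_j)$ by at most $2W_i(x)$, so it changes $B$ by at most $Cq_i$. The Efron–Stein inequality and (5) give $\operatorname{Var}B\le C/n$.

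Conversely, if $\ell=1$ and $\sigma^2=1$, then $\sum_i\omega_i=1$ and the conditional variance $\sum_i\omega_i^2$ is at least $1/n$. It remains to study $\mathbb EB$.

*Step 2: a formula for the bias.* Let $S=\lambda\hat f(x)$. We use $1/S=\lambda^{-1}\int_0^\infty e^{-tS/\lambda}dt$ in the definition of $M_1(x)$. The event $S=0$ and the range $t>\lambda$ contribute at most $C\,\mathbb Ee^{-S}\le Ce^{-c\lambda}$ to the expectation. By independence,
$$\mathbb EM_1(x)=-h\int_0^\lambda(a_t\star f)(x)\;G_t\big((b_t\star f)(x)\big)\,dt+O(e^{-c\lambda}),$$
where
$$a_t=zKe^{-tK/\lambda},\qquad b_t=\frac\lambda t\big(1-e^{-tK/\lambda}\big),\qquad G_t(y)=\Big(1-\frac{ty}n\Big)^{n-1}.$$

For $0<t\le\lambda$ we have $|a_t|\le|z|K$ and $c_1K\le b_t\le K$, with $c_1>0$ depending on $\|K\|_\infty$. Put $\alpha_t=\int a_t$ and $\beta_t=\int b_t$. Since $K$ is centred, $|\alpha_t|\le Ct/\lambda$. For $n$ large,
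$$|G_t^{(j)}(y)|\le t^je^{-ct}\qquad(0\le j\le4,\ \ c_1/4\le y\le2). \tag{6}$$

So far $f$ is zero outside $\mathcal X$. Replacing it by any extension with values in $[1/2,2]$ changes $a_t\star f$ and $b_t\star f$ at $x$ by $O(e^{-c/h})$. For any such extension, (6) therefore gives
$$\mathbb E\int u\cdot M_1=-hJ(f)+O(h^3),\qquad J(f)=\int_0^\lambda\!\!\int u\cdot(a_t\star f)\,G_t(b_t\star f)\,dx\,dt. \tag{7}$$
By (2) and (5), $\mathbb EB=-hJ(f)+O(h^2)$.

*Step 3: upper bounds.* Extend $f$ by composing it with the projection onto $\mathcal X$, which preserves (3). Apply Lemma 1 for each $t$ and integrate using (6). This gives $J(f)=O(\lambda^{-1}+h+h^{2s})$.

If $K$ is symmetric, then $a_t$ is odd and $b_t$ is even, so $J(f)=O(h+h^{3s})$.

If $K$ is the $\mathcal N(0,\Sigma)$ density, then $a_t=-\Sigma\nabla b_t$. With $\Gamma_t(y)=\int_2^yG_t$, we get
$$(a_t\star f)\,G_t(b_t\star f)=-h\,\Sigma\nabla\{\Gamma_t(b_t\star f)\}.$$
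By (1) and (6), $J(f)=O(h)$. This proves the three upper bounds.

*Step 4: the lower bound $h^2$.* From now on $\ell=1$. Take $f=1$ and $m(x)=|x-x_0|^2/(2p)$, where $x_0$ is the mean of $F_0$. Then
$$B=\int u\cdot M_1+\frac1{2p}\int M_2\,dF_0 .$$
Since $\int u=0$, we have $J(1)=0$, and the first term has mean $O(h^3)$ by (7). Writing $K_1=K((x-X_1)/h)$, Jensen's inequality conditionally on $X_1$ gives
$$\mathbb EM_2(x)\ge\frac{n\,\mathbb E\{K_1|X_1-x|^2\}}{\|K\|_\infty+\lambda}\ge ch^2 .$$
Hence $\mathbb EB\ge ch^2$, which settles all cases with $\gamma=2$.

*Step 5: the lower bound $h^{1+ks}$.* Let $K$ be non-Gaussian, take $k$ and $P$ from Lemma 2, and suppose that $ks<1$. Put $e=T_k(P)/|T_k(P)|$ and $\epsilon=\epsilon_0h^s$. Choose
$$m(x)=\frac{e\cdot x}{\sqrt p},\qquad f_\epsilon(x)=1+\epsilon\Big\{P(x/h)-\int_{\mathcal X}P(y/h)\,dy\Big\}.$$
We have $|P(x/h)-P(x'/h)|\le C(|x-x'|/h)^s$. Hence $f_\epsilon$ is a density satisfying (3) when $\epsilon_0$ is small.

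For an integrable function $g$ of bounded variation and fixed $\xi\neq0$, integration by parts gives
$$\int g(x)e^{i\xi\cdot x/h}dx=O(h). \tag{8}$$
In particular the centring constant in $f_\epsilon$ is $O(h)$, and by (6) omitting it changes $J$ by $O(h)$. Thus
$$\sqrt p\,J(f_\epsilon)=e\cdot\int_0^\lambda\!\!\int f_0(x)\,\{\alpha_t+\epsilon(a_t*P)(x/h)\}\,G_t\big(\beta_t+\epsilon(b_t*P)(x/h)\big)\,dx\,dt+O(h).$$

Expand the integrand in $\epsilon$ to order $k$, bounding the remainder by (6). Each coefficient is $f_0(x)$ times a trigonometric polynomial in $x/h$, with frequencies in a fixed finite set. By (8), we may replace this polynomial by its constant coefficient at a cost $O(h)$. We obtain
$$\sqrt p\,\{J(f_\epsilon)-J(1)\}=\sum_{j=1}^k\epsilon^j\,e\cdot d_j+O(\epsilon^{k+1}+h), \tag{9}$$
$$d_j=\int_0^\lambda\Big\{\frac{G_t^{(j)}(\beta_t)}{j!}\,\alpha_t\big\langle(b_t*P)^j\big\rangle+\frac{G_t^{(j-1)}(\beta_t)}{(j-1)!}\big\langle(a_t*P)(b_t*P)^{j-1}\big\rangle\Big\}dt .$$

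Since $\langle P\rangle=0$, we have $d_1=0$. If $K$ is symmetric, then $d_2=0$ as well. Indeed $\alpha_t=0$, and
$$\big\langle(a_t*P)(b_t*P)\big\rangle=\iint a_t(z)b_t(z')\,\big\langle P(\cdot-z)P(\cdot-z')\big\rangle\,dz\,dz'=0,$$
because the last factor is an even function of $z-z'$.

As $n\to\infty$ with $t$ fixed, $a_t\to zK$ and $b_t\to K$ in $L^1$, $\alpha_t\to0$, and $G_t^{(j)}(\beta_t)\to(-t)^je^{-t}$. By (6) and dominated convergence, $d_k\to(-1)^{k-1}T_k(P)$.

The biases under $f_\epsilon$ and under $f=1$ therefore differ by at least $h(c\epsilon^k-C\epsilon^{k+1})-Ch^2$. For a small fixed $\epsilon_0$ and $n$ large, this is at least $ch^{1+ks}$. One of the two biases is at least half as large in absolute value, which completes the proof. ∎

### 2.4 Efficiency with Gaussian noise

The class $\mathcal P_0$ allows rough selection but excludes severe imbalance, since $f\ge1/2$. For Gaussian noise we can drop both (3) and the support condition in (C). Let $w=f_0/f$, and consider the following assumptions.

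**(C′)**: $\int f_0^2/f<\infty$, $\ nh^p\to\infty$ and $\sqrt n\,h^2\log n\to0$.

**(C″)**: For some $a\in(0,2)$, the function $\rho(x)=\sup_{0<r\le2}r^a\,\mathbb P(|X_1-x|\le r)^{-1/2}$ is integrable with respect to $|\nabla f_0|$.

We need (C″) only for $p=3$. It then holds with $a=3/2$ whenever $f$ is bounded below on $\mathcal X$. Section 4 gives an example with unbounded $w$.

**Proposition 2.** *Let $K$ be the standard Gaussian density and let $p\le3$. Assume (C′), and also (C″) if $p=3$. Then*
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_i\ell(X_i)w(X_i)\varepsilon_i+o_{\mathbb P}(1)\ \xrightarrow{d}\ \mathcal N(0,V),\qquad V=\int\ell^2\sigma^2\frac{f_0^2}f .$$

The proof is in the Supplement. The variance $V$ is the semiparametric bound when $F_0$ is known (cf. Hahn, 1998). For $p\le2$, the only condition on the density $f$ is that this bound be finite when $\ell=\sigma=1$.

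## 3 ILLUSTRATION

### 3.1 Effect of the noise

Take $p=1$, $\ell=1$, $m(x)=x$, and the density $f_\epsilon$ of Step 5 with a small fixed $\epsilon$ and
$$P(y)=2(\sin y+\sin3y-\sin4y).$$
For Laplace noise, $\varphi(\xi)=1/(1+\xi^2)$ never vanishes, so (4) applies and gives $T_3(P)=96/7225$. By (9),
$$\mathbb E\hat\theta-\theta=-h\Big\{\frac{96}{7225}\,\epsilon^3+O(\epsilon^4)+o(1)\Big\}.$$
The bias is of first order although the noise is symmetric and the regression is linear. Under the same design, Gaussian noise gives a bias $O(h^2)$.

### 3.2 Effect of the DA step

Consider WR alone, with weights $f_0(X_i)/\hat f(X_i)$, a standard Gaussian kernel and assumption (C). Take $p=1$, a median $x_0$ of $F_0$, and $f$ proportional to $1+\frac14\cos(x/h)\mathbb 1_{x<x_0}$.

Here $\hat f-\mathbb E\hat f\to0$ uniformly in probability, and smoothing multiplies the cosine by $e^{-1/2}$. By the law of large numbers, the resampled covariate converges in law to the density proportional to $f_0(\kappa\mathbb 1_{x<x_0}+\mathbb 1_{x\ge x_0})$, where
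$$\kappa=\frac1{2\pi}\int_0^{2\pi}\frac{4+\cos y}{4+e^{-1/2}\cos y}\,dy=\sqrt e-\frac{\sqrt e-1}{\sqrt{1-1/(16e)}}<1 .$$
For $m(x)=x$, the error of WR does not tend to zero. WR is thus not uniformly consistent over $\mathcal P_0$, whereas DA-WR is, for every noise in (C).

## 4 APPLICATION

Suppose that the learner fits least squares on fixed Lipschitz functions $\ell_1,\dots,\ell_d$, such as the spline basis of an additive model. Assume that their Gram matrix $H$ under $F_0$ is invertible.

The output of Algorithm 1 has covariate law exactly $F_0$. As $n^*\to\infty$, the fitted coefficients therefore tend to $H^{-1}(\hat\theta(\ell_j))_j$, while the best coefficients for the population are $H^{-1}(\theta(\ell_j))_j$. By Proposition 2, Gaussian DA-WR estimates them efficiently, even when the model is misspecified.

In the simulation design of Stocksieker et al. (2023a), $F_0=\mathcal B(5,5)$ and $F=\mathcal B(9,9)$. The weight $w\propto\{x(1-x)\}^{-4}$ is unbounded, but $f_0^2/f$ is constant. After rescaling $Y$, Proposition 2 applies with, for instance, $h=n^{-1/3}$. In comparison, self-normalized weighting by the true ratio $w$ has the larger asymptotic variance $V+\int w^2(\ell m-\theta)^2dF$.

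The threefold product of this design also satisfies (C″). Put $\delta_j=\min(x_j,1-x_j)$, so that $\mathbb P(|X_1-x|\le r)\ge cr^3\prod_j(\delta_j+r)^8$. With $a=7/4$, we get $\rho\le C\delta_i^{1/4}\prod_j\delta_j^{-4}$ for each $i$. Hence $\rho\,|\partial_if_0|\le C\delta_i^{-3/4}$, which is integrable.

## 5 DISCUSSION AND PERSPECTIVES

When the selection bias is smooth, the shape of the noise affects only the constant in the smoothing bias. When it is rough, the shape determines the order, and Gaussian noise is the only choice that loses nothing.

The lower bounds are worst-case statements about DA-WR under (C), and they do not restrict other estimators. Their constants can be small, as in Section 3.1, so they do not predict large differences at moderate sample sizes. We have not determined for which asymmetric noises the term $r_n$ is necessary when $p\ge3$, nor whether (C″) can be weakened.

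Our analysis uses $N=\infty$ and a deterministic bandwidth. It would be interesting to find the exponents for cluster-dependent noise, for interpolation generators such as SMOTE, and for the variant with a preliminary WR step.

## References

Abadie, A. and Imbens, G. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.

Cheng, P. E. (1994). Nonparametric estimation of mean functionals with data missing at random. *JASA* 89.

Cheng, Y. (1995). Mean shift, mode seeking, and clustering. *IEEE Trans. PAMI* 17.

Constantin, P., E, W. and Titi, E. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* 165.

Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. *Bernoulli* 22.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* 11.

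Efron, B. (2011). Tweedie's formula and selection bias. *JASA* 106.

Eyink, G. (1994). Energy dissipation without viscosity in ideal hydrodynamics I. *Physica D* 78.

Fan, J. (1992). Design-adaptive nonparametric regression. *JASA* 87.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Heckman, J., Ichimura, H. and Todd, P. (1998). Matching as an econometric evaluation estimator. *Rev. Econ. Stud.* 65.

Hirshberg, D., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Kagan, A., Linnik, Yu. and Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average. *Sankhyā A* 27.

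Lin, Z. and Han, F. (2022). On regression-adjusted imputation estimators of the average treatment effect. arXiv:2212.05424.

Stocksieker, S., Pommeret, D. and Charpentier, A. (2023a). Data augmentation for imbalanced regression. *AISTATS*. arXiv:2302.09288.

Stocksieker, S., Pommeret, D. and Charpentier, A. (2023b). Generalized oversampling for learning from imbalanced datasets and associated theory. arXiv:2308.02966.

Stone, C. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.

Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

# Supplementary Materials

## A PROOF OF PROPOSITION 2

Write $g(z)=e^{-|z|^2/2}$. We treat the two terms of (2) in turn.

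### A.1 The weights

The first lemma adapts the cone argument of Stone (1977).

**Lemma 3.** *There is a constant $A$, depending only on $p$, such that for all $z_1,\dots,z_r\in\mathbb R^p$ and all index sets $I_1,\dots,I_r$ of size at most 3,*
$$\sum_{j=1}^r\frac{g(z_j)}{g(z_j)+\sum_{l\notin I_j}g(z_j-z_l)}\le A .$$

*Proof.* Partition $\mathbb R^p$ into cubes of diameter 1. In a cube containing $v\ge4$ points, each term is at most $\sqrt e\,g(z_j)/(v-3)$. The cube thus contributes at most $4\sqrt e$ times the supremum of $g$ on it, and these suprema are summable.

The remaining points number at most three per cube, so boundedly many lie in the unit ball. Distribute the others among finitely many cones with apex 0 and angular diameter at most $\pi/4$. In each cone, bound by 1 the terms of the four points closest to 0.

For any other point $z_j$ of the cone, one of these four points has an index $l\notin I_j$. Since $1\le|z_l|\le|z_j|$,
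$$|z_j-z_l|^2\le|z_j|^2+|z_l|^2-\sqrt2\,|z_j||z_l|\le|z_j|^2-(\sqrt2-1)|z_j| .$$
The $j$th term is therefore at most $e^{-|z_j|/5}$. With at most three points per cube, these terms have a bounded sum. ∎

**Lemma 4.** *Let $\pi_i=\int W_i\,dF$. For all $F$, $n$, $h$ and $v\in L^2(F)$,*
$$\mathbb E(n\pi_1)^3\le A^3,\qquad \mathbb E\Big(n\int vW_1\,dF\Big)^2\le(1+2A)\int v^2dF .$$

*Proof.* Add three independent draws from $F$ to the sample. For a set $I$ of three indices not containing 1, let $W_1^{-I}$ be the weight computed without them. By exchangeability, $\mathbb E\pi_1^3=\mathbb E\prod_{j\in I}W_1^{-I}(X_j)$. Summing over ordered triples and applying Lemma 3 to the points $(X_j-X_1)/h$, $j\neq1$, gives
$$n(n+1)(n+2)\,\mathbb E\pi_1^3\le\mathbb E\Big(\sum_{j\ne1}\max_{I\ni j}W_1^{-I}(X_j)\Big)^3\le A^3 .$$

For the second bound, add a single draw and let $\widetilde W_i$ be the weights of the $n+1$ points. For every $x$,
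$$(n+1)\,\mathbb E\sum_{i\le n}W_i(x)\pi_i=\mathbb E\sum_{j\le n+1}\sum_{i\ne j}W_i^{-j}(x)\,W_i^{-j}(X_j).$$
At most one index $j$ has $\widetilde W_j(x)>1/2$, and it contributes at most 1. For the other indices, $W_i^{-j}(x)\le2\widetilde W_i(x)$. By Lemma 3, they contribute at most $2A$ in total.

Finally, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_i\Big(\int vW_i\,dF\Big)^2\le\int v(x)^2\;\mathbb E\sum_iW_i(x)\pi_i\;F(dx)\le\frac{1+2A}n\int v^2dF ,$$
and the $n$ terms on the left have the same expectation. ∎

We claim that for every $v\in L^2(F)$,
$$\mathbb E\,\zeta_1(v)^2\to0,\qquad\text{where }\ \zeta_i(v)=n\int vW_i\,dF-v(X_i). \tag{10}$$
By Lemma 4, the linear maps $v\mapsto\zeta_1(v)$ are uniformly bounded from $L^2(F)$ to $L^2(\mathbb P)$. It is thus enough to consider bounded Lipschitz functions $v$ on $\mathbb R^p$.

For such $v$, we have $n\int vW_i\hat f=\int v(X_i+hz)K(z)\,dz=v(X_i)+O(h)$. Therefore
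$$\frac1n\sum_i|\zeta_i(v)|\le\|v\|_\infty\|\hat f-f\|_1+O(h).$$
For every density $f$, $\mathbb E\|\hat f-f\|_1\to0$ when $h\to0$ and $nh^p\to\infty$ (Devroye, 1983). Hence $\zeta_1(v)\to0$ in $L^1$. It is bounded in $L^3$ by Lemma 4, and (10) follows.

Take $v=\ell w$, so that $\omega_i=\int vW_i\,dF$. Since $\sigma^2\le1$,
$$\mathbb E\Big(\sqrt n\sum_i\omega_i\varepsilon_i-\frac1{\sqrt n}\sum_iv(X_i)\varepsilon_i\Big)^2\le\mathbb E\,\zeta_1(v)^2\to0 . \tag{11}$$

### A.2 The bias

Define
$$D(x)=\min_i|x-X_i|,\qquad \Psi(x)=-h^2\log\sum_ig\Big(\frac{x-X_i}h\Big).$$
Then $M_1=-\nabla\Psi$ and $D^2/2-h^2\log n\le\Psi\le D^2/2$. Moreover,
$$M_2=2\Psi-2h^2\sum_iW_i\log W_i\le D^2+2h^2\log n .$$

Put $\Phi=\frac12(D^2-h^2)_+$, so that $|\Psi-\Phi|\le h^2(1+\log n)$. Using (2), and applying (1) to $\Psi-\Phi$, we get
$$|B|\le\Big|\int u\cdot\nabla\Phi\Big|+C\int D^2dF_0+Ch^2\log n. \tag{12}$$
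The last term is $o(n^{-1/2})$ by (C′).

Among $n+1$ points of $\mathcal X$, consider the open ball around each point with radius half its nearest-neighbour distance. These balls are disjoint and lie in a bounded set. By exchangeability, $\mathbb E\int D^pdF\le C/n$. Since $D\le\sqrt p$ on $\mathcal X$,
$$\int D^q\,dF=O_{\mathbb P}(1/n)\qquad\text{for each } q\ge p .$$
In particular, $F(D>h)=O_{\mathbb P}(1/(nh^p))$ tends to zero. As $w\in L^2(F)$, it follows that $\tau_n^2:=\int_{\{D>h\}}w^2dF\to0$ in probability. By Cauchy–Schwarz,
$$\int D^2dF_0\le h^2+\tau_n\Big(\int D^4dF\Big)^{1/2}=o_{\mathbb P}(n^{-1/2}).$$

It remains to bound the first term of (12). If $p\le2$, we use $|\nabla\Phi|\le D\,\mathbb 1_{D>h}$ almost everywhere, which gives
$$\Big|\int u\cdot\nabla\Phi\Big|\le C\tau_n\Big(\int D^2dF\Big)^{1/2}=o_{\mathbb P}(n^{-1/2}).$$

If $p=3$, then (1) bounds this term by $C\int D^2d\nu$, and only the part $|\nabla f_0|$ of $\nu$ is new. For $x\in\mathcal X$, the definition of $\rho$ gives $\mathbb P(D(x)>r)\le\exp\{-nr^{2a}/\rho(x)^2\}$. Integrating in $r$ yields $\mathbb ED(x)^2\le C\min\{1,(\rho(x)/\sqrt n)^{2/a}\}$, and so
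$$\sqrt n\,\mathbb ED(x)^2\le C\rho(x)\min\big\{1,(\rho(x)/\sqrt n)^{2/a-1}\big\}.$$
Since $a<2$, (C″) and dominated convergence give $\sqrt n\,\mathbb E\int D^2\,d|\nabla f_0|\to0$.

In all cases $B=o_{\mathbb P}(n^{-1/2})$. Together with (2), (11) and the central limit theorem, this proves Proposition 2. ∎
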